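# Hardness of Approximating Nash Equilibrium in Pseudorandom and Random Graphical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Polymatrix games describe many players in little space, but approximating their Nash equilibria is PPAD-hard. Yau (2021) presented a quasipolynomial time approximation scheme for smooth games with $N$ players and $k$ actions on random graphs of degree $d\ge \mathrm{poly}(k,1/\epsilon,\ln N)$. Its central step uses only the spectrum of the graph. We ask how far the dependence on $k$ can be reduced.

We prove that, for an absolute constant $\epsilon$ and every $\delta>0$, finding an $\epsilon$-approximate equilibrium of a smooth game is PPAD-hard under randomized quasipolynomial reductions on graphs of degree $d\ge 2^{\log^{1-\delta}(Nk)}$ with normalized second eigenvalue $O(1/\sqrt d)$. These graphs have independent edges, though with unequal probabilities. If End-of-Line needs randomized time $2^{n^{\Omega(1)}}$, each fixed quasipolynomial running time fails on such graphs even at degree $k^{\Omega(1)}\ln^3N$.

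For Erdős–Rényi graphs, with payoffs chosen after the graph, we show that degree $d=\log_2k=N^{\beta}$ forces time $k^{N/\mathrm{polylog}\,N}$ at a constant accuracy depending on $\beta$. This last bound assumes the randomized exponential time hypothesis for PPAD and uses the recently announced PCP theorem for PPAD.

## 1 Introduction

Nash [Nas51] proved that every finite game has an equilibrium, but his proof gives no efficient way to find one. The problem is now known to be PPAD-complete even for two players [DGP09, CDT09]. Approximation helps in that case, since Lipton, Markakis and Mehta [LMM03] reach any constant accuracy in quasipolynomial time.

Games with many players need a succinct description. A graphical game [KLS01] places the players on a graph, and a polymatrix game further writes each payoff as a sum over incident edges. Here approximation does not help in general. Constant accuracy is already PPAD-hard on graphs of degree three [Rub18].

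Yau [Yau21] proposed a way around this barrier. Suppose that the graph is random with average degree $d$, and that the payoffs are $L$-smooth, so that no edge is worth more than $L/d$. His theorem gives an $\epsilon$-approximate equilibrium in time $(Nk)^{O(L^4\ln k/\epsilon^4)}$ at degree $d=(Lk/\epsilon)^8\ln^3N$. A spectral rounding argument first makes the average regret small. A repair procedure then takes care of the remaining players.

The factor $k^8$ looks wasteful. A sample of $O(\log k)$ neighbors already estimates the payoffs of all $k$ actions. Moreover, the task is to find any equilibrium, so the hardness of constraint satisfaction or of welfare maximization does not apply to it. This leads to the question

*Is there a quasipolynomial time approximation scheme for smooth polymatrix games when the degree is much less than polynomial in the number of actions?*

We show that an algorithm relying only on the spectrum cannot achieve this, under standard hardness assumptions for PPAD. The problem stays hard on nearly optimal expanders whose degree is almost polynomial in $k$, even if only the average regret has to be small. For Erdős–Rényi graphs we prove hardness at degree $\log_2 k$. The range between $\log k$ and $\mathrm{poly}(k)$ remains open for those graphs.

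At a high level, the obstacle is that an action has only $\log k$ bits. Once $d\gg\log k$, a player cannot carry a separate wire on each edge, so gadget reductions do not apply. We instead make the whole profile encode a single vertex of an End-of-Line instance as a low degree polynomial. Each player holds a small piece of the polynomial, and its neighbors determine its piece of the next one. A simple pursuit game then moves the population along the line and lets it rest only at an endpoint.

## 2 Preliminaries

**Notation:** There are $N$ players with $k$ actions each. A profile $\Gamma$ gives each player $i$ a mixed strategy $\Gamma_i$. We write $J$ for the all-ones matrix, $\|\cdot\|$ for the operator norm, and $e_a$ for a standard basis vector. Logarithms written $\log$ are binary.

**Definition 2.1 (Expander).** A simple graph with adjacency matrix $A$ is a *$(d,\lambda)$-expander* if its degrees lie in $[d/2,2d]$ and $\|A/d-J/N\|\le\lambda$.

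For $d\gg\ln N$, the graph $G(N,d/N)$ is a $(d,O(1/\sqrt d))$-expander with high probability (Fact A.1).

**Definition 2.2 (Smooth Polymatrix Game).** In a polymatrix game, player $i$ receives $\sum_{j\sim i}f_{ij}(a_i,a_j)$. The game is *smooth* if $0\le f_{ij}\le 1/(2d)$ on every edge. The *regret* of a player is the most it can gain by deviating. A profile is an *$\epsilon$-Nash equilibrium* if every regret is at most $\epsilon$.

On an expander, a smooth game has payoffs in $[0,1]$ and is $1$-smooth in the sense of [Yau21]. Remark A.3 treats the exact rescaling used there. We may always increase $k$ by duplicating actions.

**Definition 2.3 (End-of-Line).** An instance is a pair of circuits $S,P$ of total size $n$. There is an arc $x\to y$ when $x\ne y$, $S(x)=y$ and $P(y)=x$. The zero string has an outgoing arc and no incoming arc. A solution is any other string with exactly one incident arc.

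This problem is PPAD-complete. Some consequences of our reductions use one of two hypotheses. The second is the randomized form of [BPR16, Conjecture 1], and it implies the first.

- **(H1)** For some $\alpha>0$, End-of-Line has no randomized algorithm running in time $2^{n^\alpha}$.
- **(H2)** For some $B_0$, it has no randomized algorithm running in time $2^{n/\log^{B_0}n}$.

Our main theorem is an unconditional reduction.

**Theorem 2.4 (Expanders).** *There are absolute constants $\epsilon_0>0$ and $C\in\mathbb N$ with the following property. Given an End-of-Line instance of size $n$, an integer $D\ge2$ and a prime $q\ge CD^3$, put*
$$m=\lceil Dn^{1/D}\rceil^{C},\qquad N=q^{3m},\qquad k=q^{D^C}.$$
*Let $C\ln(Nk)\le d\le\sqrt N$. In randomized time $\mathrm{poly}(Nk)$ one can produce an $N$-vertex graph $G$ with independent edges and a smooth $k$-action game on it. With probability at least $0.9$:*

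1. *$G$ is a $(d,\ q^{-1/2}+Cd^{-1/2})$-expander.*
2. *Every profile of average regret at most $\epsilon_0$ yields a solution of the instance in polynomial time.*

**Corollary 2.5.** *Consider the problem of finding an $\epsilon_0$-Nash equilibrium of a smooth game, or merely a profile of average regret at most $\epsilon_0$.*

*(a) For every $\delta>0$, it is PPAD-hard under randomized quasipolynomial reductions on $(d,O(1/\sqrt d))$-expanders with $d\ge2^{\log^{1-\delta}(Nk)}$.*

*(b) Assume (H1). For every $B\ge 1$ there is $\theta>0$ such that it cannot be solved in time $2^{\log^B(Nk)}$ on $(d,O(1/\sqrt d))$-expanders with $d\ge k^\theta\ln^3N$.*

*(c) Assume (H1). With the same $B$ and $\theta$, and every sufficiently large fixed $k$, it cannot be solved in time $2^{\log^BN}$ on $(\lceil\ln^3N\rceil,k^{-\theta})$-expanders.*

The case $B=3$ covers the running time of [Yau21]. So under (H1), a spectral analysis with that running time cannot replace $k^8$ by $k^{o(1)}$. Our exponent $\theta$ is small, and we do not determine the best one.

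For Erdős–Rényi graphs we let the payoffs depend on the graph. An algorithm in this model must, for most graphs, handle all smooth payoffs. This is the form of guarantee in [Yau21], where the only random events are properties of the graph.

**Theorem 2.6 (Erdős–Rényi Graphs).** *For every $\eta>0$ there is $\kappa>0$ such that the following holds for large $N$. Let $d$ be an integer with $\ln^3N\le d\le N$, and put $r=\lceil6\ln N/\ln d\rceil$. Let $\mathcal H$ be a two-action polymatrix game with maximum degree three, edge payoffs in $[0,1]$, and at most $\kappa Nd/r^3$ players.*

*Given $G\sim G(N,d/N)$, one can build a smooth game on $G$ with $k=2^d$ actions in randomized time polynomial in $Nk$ and the size of $\mathcal H$. With probability at least $0.9$, every profile of average regret at most $\kappa/r^5$ yields, in polynomial time, a profile of $\mathcal H$ of average regret at most $\eta$.*

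**Corollary 2.7.** *Given the PCP theorem for PPAD (Fact A.4), the following hold for smooth games on $G(N,d/N)$ with $k=2^d$.*

*(a) Assume (H2), fix $0<\beta\le1$, and let $d=\lceil N^\beta\rceil$. For some constant $\epsilon_\beta>0$, finding an $\epsilon_\beta$-Nash equilibrium requires time $k^{N/\mathrm{polylog}\,N}$.*

*(b) For $d=\lceil\ln^{50}N\rceil$ and $\epsilon=\ln^{-5}N$, finding an $\epsilon$-Nash equilibrium is PPAD-hard under randomized quasipolynomial reductions.*

The bound in (a) is close to the cost of listing all $k^N$ pure profiles. In (b) we have $d\gg\epsilon^{-8}\ln^3N$. Hence the factor $k^8$ cannot be dropped from Yau's theorem, unless PPAD has randomized quasipolynomial algorithms.

## 3 Related Work

The algorithm of [Yau21] builds on correlation rounding [BRS11]. We quote its guarantee as stated and use no part of its proof. (Its Lemma D.1 appears to need repair, since uniformly bounded coefficients would make $|x|$ analytic.)

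The closest lower bounds are those of Rubinstein [Rub16] and the preprint [OAI26], which proves the PCP conjecture of [BPR16]. Rubinstein obtains quasipolynomial lower bounds for dense games, and Golowich [Gol26] sharpens the two-player bound for small $\epsilon$. Such bounds are compatible with a quasipolynomial scheme. The hard games obtained from [OAI26] have bounded degree. Merging their players raises the degree, but only to $O(\log k)$. We know of no earlier result excluding a quasipolynomial scheme for finding an equilibrium when $\lambda$ is below every inverse power of $\log k$. The hardness result for Lipschitz games in [GK23] concerns pure equilibria.

Theorem 2.4 does not use the PCP theorem for PPAD, but it borrows several ideas. Locally testable encodings of End-of-Line with a locally computable successor are due to [Rub16]. Our write-and-erase schedule follows [Ben73, Rub16] and also appears in [OAI26]. The tensor consistency test comes from [ALM+98]. Moving forward near a path and backward farther from it is the idea of [HPV89]. What we add is an encoding with a constant number of fixed query maps, its placement on an expander of degree far above $\log k$, and a direct game that replaces the Brouwer function.

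Theorem 2.6 combines routing on a prescribed graph [DM11, BMV24] with quadratic imitation payoffs [Bab16].

## 4 Encoded Lines

In this section we state the two halves of the reduction and deduce Theorem 2.4 from them.

**Weighted Games:** Let $W$ be a doubly stochastic $N\times N$ matrix, and write $j\sim W_i$ for a draw from row $i$. A *weighted game* has functions $g_{ij}$ with values in $[0,1]$. Action $\alpha$ pays player $i$ the expectation of $g_{ij}(\alpha,\alpha')$ over $j\sim W_i$ and $\alpha'\sim\Gamma_j$. If $j=i$, then $\alpha'$ is a fresh draw. The regret of $i$ is the largest such payoff minus its average over $\alpha\sim\Gamma_i$.

**Definition 4.1 (Encoded Line).** A *$(\lambda,\eta)$-encoded line* consists of:

- a doubly stochastic matrix $W$ with $\|W-J/N\|\le\lambda$;
- alphabets $\Sigma_i$, and relations $R^o_{ij}\subseteq\Sigma_i\times\Sigma_j$ for $o\in\{-1,0,1\}$;
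- a set of *codewords* in $\prod_i\Sigma_i$, carrying a directed graph with in-degrees and out-degrees at most one;
- a codeword $c^\star$ with no predecessor.

Everything except the set of codewords and its graph is given explicitly. Write $c^1$ and $c^{-1}$ for the successor and predecessor of $c$, and put $c^0=c$. We require three properties.

**(E1)** If $c^o$ exists, then for every $i$ and $a\in\Sigma_i$, the probability $\Pr_{j\sim W_i}[(a,c_j)\in R^o_{ij}]$ is $1$ when $a=c^o_i$ and at most $\lambda$ otherwise.

**(E2)** Let $Y_i\in\Sigma_i$ be random symbols. Draw a uniform $i$, then $j\sim W_i$, then $Y_i$ and $Y_j$ independently. If $\Pr[(Y_i,Y_j)\notin R^0_{ij}]\le\eta$, then some codeword $c$ has $\Pr[Y_i=c_i]\ge0.99$.

**(E3)** Distinct codewords agree in at most $\lambda N$ coordinates.

An *endpoint* is a codeword with no successor, or a codeword other than $c^\star$ with no predecessor.

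**Lemma 4.2 (Line Pursuit).** *For every $\eta>0$ there are $\epsilon_1>0$ and $K$ such that the following holds. From a $(\lambda,\eta)$-encoded line with $\lambda\le\epsilon_1$, one can build in polynomial time a weighted game with matrix $W$ and at most $K\max_i|\Sigma_i|^2$ actions per player. From any profile of average regret at most $\epsilon_1$, one can compute in polynomial time a list of at most $K$ words, one of which agrees with an endpoint in at least $0.98N$ coordinates.*

**Lemma 4.3 (Encoding).** *There are absolute constants $\eta>0$ and $C_1$ such that the following holds for all large $C$. With the parameters of Theorem 2.4, one can build in time $\mathrm{poly}(Nk)$ a $(q^{-1/2},\eta)$-encoded line with $|\Sigma_i|\le q^{D^{C_1}}$ and $W_{ij}\le q^{-2m}$. Any word that agrees with an endpoint in $0.98N$ coordinates yields a solution of the End-of-Line instance in time $\mathrm{poly}(Nk)$.*

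Lemma 4.2 is proved in Section 5, and Lemma 4.3 in Sections 6 and 7.

*Proof of Theorem 2.4.* Take $\eta$ from Lemma 4.3 and $\epsilon_1\le 1$ from Lemma 4.2. Put $\epsilon_0=\epsilon_1/14$, and then choose $C$ large. The lemmas give a weighted game with $k$ actions in which average regret $\epsilon_1$ reveals a solution. It remains to sample a graph.

Include each pair $\{i,j\}$ independently with probability $d(W_{ij}+W_{ji})/2$, which is at most $1$. Fact A.1 gives the first claim. On an edge set
$$f_{ij}=\frac{W_{ij}}{W_{ij}+W_{ji}}\cdot\frac{g_{ij}}{2d}.$$
This game is smooth. For pure profiles $\alpha,\alpha'$ define
$$U(\alpha,\alpha')=\sum_{i,j}W_{ij}\,g_{ij}(\alpha_i,\alpha'_j),\qquad \widehat U(\alpha,\alpha')=\sum_i\sum_{j\sim i}f_{ij}(\alpha_i,\alpha'_j).$$
Then $4\,\mathbb E\widehat U$ differs from $U$ only by the diagonal terms, which total at most $Nq^{-2m}\le\epsilon_0N$. Also, $\widehat U$ is a sum of independent terms in $[0,1/(2d)]$ and has mean at most $N/4$. By Bernstein's inequality, it deviates from its mean by more than $\epsilon_0N$ with probability at most $2e^{-\epsilon_0^2Nd}$.

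Since $d\ge C\ln k$, a union bound over the $k^{2N}$ pairs shows that with probability $0.99$ we have $|4\widehat U-U|\le5\epsilon_0N$ for all of them. By averaging, the same holds for pairs of mixed profiles. The total regret of $\Gamma$ in the weighted game is $\max_\alpha U(\alpha,\Gamma)-U(\Gamma,\Gamma)$, and likewise for $\widehat U$ on $G$. So average regret $\epsilon_0$ on $G$ gives average regret at most $14\epsilon_0=\epsilon_1$ in the weighted game. ∎

*Proof of Corollary 2.5.* For (a), take $D=\lceil\log n\rceil$. Let $d=q$ be a prime with $\log q=\Theta(\log^{2C/\delta}n)$. Then $\log(Nk)=O(\log^Cn\cdot\log q)$. This is polylogarithmic in $n$, and its $(1-\delta)$-th power is at most $\log d$ for large $n$.

For (b), we may assume $\alpha\le1/2$ in (H1). Fix $D\ge2BC/\alpha$ and put $\theta=1/(3D^C)$. Let $d=q$ be a prime in $[n^2,2n^2]$. Then $\log(Nk)=O(n^{\alpha/(2B)}\log n)$, so the supposed algorithm contradicts (H1). Moreover $k^\theta\ln^3N\le q^{1/3}n\le d$.

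For (c), keep $D$ and $\theta$. Choose a prime $q$ between $k^{1/D^C}/2$ and $k^{1/D^C}$, and duplicate actions to reach $k$. With $d=\lceil\ln^3N\rceil$, the expansion parameter is $q^{-1/2}+o(1)\le k^{-\theta}$. ∎

## 5 Line Pursuit

We now prove Lemma 4.2. Each player guesses where on the line the population is pointing. If its neighbors fit the guess well, it points one step forward. If they fit less well, it points one step backward. If they fit badly, it returns to the start. We show that no mixture of these behaviors is stable away from an endpoint.

### 5.1 The game

Fix an integer $H\ge100$ with $25/H^2\le\eta$, and let $T=100H$. One arc of the line will take $T$ units of time. For $t\in\mathbb Z$ put
$$\Lambda(t)=\{r\in\mathbb Z:\ |t-rT|\le2T/3\}.$$
This set has one or two elements.

**Actions:** An action of player $i$ is a triple $(t,\sigma,a)$. It has a time $t\in\mathbb Z$, a direction $\sigma=\pm1$, and a symbol $a_r\in\Sigma_i$ for each $r\in\Lambda(t)$. The triple is *forbidden* if $a_r=c_i^\star$ and $t<rT$ for some $r$. There is one more action, the *reset*, which has $t=0$, $\sigma=0$ and $a_0=c^\star_i$.

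We identify two triples if one arises from the other by adding $T$ to the time and $1$ to each index $r$. This leaves at most $2T|\Sigma_i|^2+1$ actions. A triple *points to* $t+\sigma$.

**Payoffs:** Let $i$ play $(t,\sigma,a)$. Suppose that the action of $j$ has a representative $(t',\sigma',a')$ with $|t'+\sigma'-t|<H$, and that
$$(a_r,a'_{r'})\in R^{r-r'}_{ij}\quad\text{for all } r\in\Lambda(t),\ r'\in\Lambda(t').$$
This representative is unique, and $|r-r'|\le1$ because $4T/3+H<2T$. In this case the *loss* of $i$ against $j$ is $(t'+\sigma'-t)^2$. In every other case the loss is $H^2$. The loss does not depend on $\sigma$. The payoff to $i$ is
$$\begin{cases}11-2\cdot\text{loss}&\text{if }\sigma=+1,\\ 6-\text{loss}&\text{if }\sigma=-1,\\ 0&\text{for the reset.}\end{cases}$$
Thus forward beats backward when the expected loss is below $5$, and the reset beats backward when it is above $6$. We obtain $g_{ij}$ by mapping these payoffs affinely into $[0,1]$, which divides regrets by $2H^2$. The analysis uses the unscaled payoffs.

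### 5.2 Proof of Lemma 4.2

Let $\Gamma$ have average regret at most $\epsilon_1$. We write $o(1)$ for quantities of size $O_H(\sqrt{\epsilon_1})$, and we take $\epsilon_1$ small in terms of $H$.

A *play* is a pair $(i,\alpha)$, drawn with $i$ uniform and $\alpha\sim\Gamma_i$. Player $i$ *sees* a play $(j,\alpha')$ drawn with $j\sim W_i$ and $\alpha'\sim\Gamma_j$. It *misjudges* a set of plays if the two probabilities of that set differ by more than $\sqrt\lambda$. By the spectral bound and Chebyshev's inequality, at most $\lambda N$ players misjudge any given set.

We will discard $O_H(\lambda N)$ players in two rounds. In the first round we discard those who misjudge the set of resets, or the set of plays pointing to some given residue modulo $T$.

A play of positive probability is *good* if its player is not discarded and its action is within $\sqrt{\epsilon_1}$ of a best response. By Markov's inequality, a play is good with probability $1-o(1)$. A good play that is not a reset is *active*. Since the reset pays $0$, every active play has expected loss at most $7$.

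**Step 1: The population is close to one codeword.** Let $\rho$ be the probability of a reset. Suppose $\rho>1-H^{-2}$. The action $(0,+1,c_i^\star)$ has loss $0$ against a reset, so it pays at least $9-o(1)$ to every remaining player. Then no reset is good, a contradiction. Hence
$$\rho\le1-H^{-2},\tag{1}$$
and active plays exist.

Fix an active play, and represent it with a time $t^*$ such that $|t^*|\le T/2$. Call a play *near* if it has a representative pointing to within distance less than $H$ of $t^*$. We always use that representative. Its time is at most $T/2+H\le 2T/3$ in absolute value, so it has a symbol $a_0$. The fixed play has expected loss at most $7$, so a random play is near with probability at least $1-8/H^2$.

Similarly, if an active play has time $t$, then a random play points to within distance $3$ of $t$ modulo $T$ with probability at least $9/16-o(1)$. Any two such events intersect. So every active play is near and has
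$$|t-t^*|\le6.\tag{2}$$

Let $Y_i$ be the symbol $a_0$ of $\alpha\sim\Gamma_i$ if that play is near, and an arbitrary symbol otherwise. We claim that some codeword $c$ satisfies
$$\Pr[Y_i=c_i]\ge0.99.\tag{3}$$

First suppose $\rho<9/H^2$. Draw a play and a play that it sees. The test in (E2) passes unless one of three events occurs:

- the first play is not active, which has probability at most $9/H^2+o(1)$;
- the second play is not near, which has probability at most $8/H^2$;
- the first play is active and its loss is $H^2$, which has probability at most $7/H^2$.

These add up to at most $\eta$, so (E2) gives (3).

Now suppose $\rho\ge9/H^2$. Then the reset is near, and its near representative has time $0$. An active play of $i$ has loss less than $H^2$ against resets of total weight at least $2/H^2-o(1)>\lambda$. By (E1), its symbol $a_0$ is $c^\star_i$. So (3) holds with $c=c^\star$.

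By (3), the likeliest value of $Y_i$ is $c_i$ for at least $0.98N$ players. We output the word of likeliest values for each of the $T+1$ possible choices of $t^*$. It remains to prove that $c$ is an endpoint. Suppose it is not.

**Step 2: Only the times matter.** Call $t$ *admissible* if $|t-t^*|\le7$ and, in case $c=c^\star$, also $t\ge0$. For such $t$ we have $\Lambda(t)\subseteq\{-1,0,1\}$, and $c^r$ exists for each $r\in\Lambda(t)$. Define the *honest* actions
$$\alpha_i(t,\sigma)=\big(t,\sigma,(c^r_i)_{r\in\Lambda(t)}\big).$$

In the second round we discard each player $i$ with $c^r_i=c^\star_i$ for some $r\in\{-1,0,1\}$ such that $c^r\ne c^\star$. There are at most $3\lambda N$ of these by (E3). For the other players no honest action is forbidden, since $c^1\ne c^\star$. We also discard those who misjudge the set of near plays $(j,\alpha')$ with $a'_0=c_j$, or one of the sets $\{(j,\alpha_j(t,\sigma)):j\in[N]\}$.

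Every active play is now honest. Indeed, with probability above $1/2$ it sees a near play with $a'_0=c_j$ against which its loss is less than $H^2$. By (E1), it has $a_r=c^r_i$ whenever $c^r$ exists. If $c=c^\star$, then $a_0=c_i^\star$ forces $t\ge0$. Together with (2), this makes its time admissible.

Let $\mu(s)$ be the probability that a play is active and points to $s$. Then $\sum_s\mu(s)=1-\rho-o(1)$. Put $\psi(t)=\min(t^2,H^2)$ if $c=c^\star$, and $\psi(t)=H^2$ otherwise. For every remaining player $i$ and every admissible $t$, the expected loss of $\alpha_i(t,\sigma)$ is $V(t)+o(1)$, where
$$V(t)=\sum_s\mu(s)(s-t)^2+\rho\,\psi(t).\tag{4}$$
To see this, note that all checks between honest actions pass by (E1). Against a reset, the loss is below $H^2$ exactly when $|t|<H$ and $(c_i,c^\star_j)\in R^0_{ij}$. That check always passes if $c=c^\star$. Otherwise $c_i\ne c^\star_i$, and it passes with weight at most $\lambda$. All other plays have total weight $o(1)$.

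Consequently the time $t$ of any active play satisfies
$$V(t)\le8,\qquad V(t)\le V(t')+o(1)\ \text{ for every admissible }t'.\tag{5}$$

**Step 3: The active times are consecutive.** Let $t_0$ and $t_1$ be the least and greatest active times. We claim that $V(t+1)-2V(t)+V(t-1)\ge1$ whenever $t_0<t<t_1$.

The second differences of $\psi$ are at least $-2H$. So if $\rho\le8/H^2$, those of $V$ are at least $2(1-\rho)-2H\rho-o(1)\ge1$. If $\rho>8/H^2$, then (5) gives $\psi(t_1)<H^2$. In that case $c=c^\star$ and $\psi(t)=t^2$ on $[t_0,t_1]$, so the second differences are $2-o(1)$. This proves the claim.

If $t_1\ge t_0+2$, the claim and (5) give
$$V(t_1)-V(t_1-1)\ge V(t_0+1)-V(t_0)+1\ge1-o(1),$$
which contradicts (5). Therefore $t_1\le t_0+1$.

**Step 4: The population cannot rest.** First suppose that no reset is good, so $\rho=o(1)$. All active plays point into $[t_0-1,t_0+2]$. Hence $V\le4+o(1)$ at the active times, and forward beats backward by $1-o(1)$. So every active play goes forward and points to at least $t_0+1$. Then (4) gives $V(t_0)-V(t_0+1)\ge1-o(1)$, contradicting (5).

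Now suppose that some reset is good. Its player gains at most $o(1)$ from any honest backward action, so $V(t)\ge6-o(1)$ for every admissible $t$. Hence every active play goes backward and points to $t_1-1$ or $t_1-2$. If $c=c^\star$ and $t_1=0$, this gives $V(0)\le4$, a contradiction. Otherwise $t_1-1$ is admissible and $\psi(t_1-1)\le\psi(t_1)$. By (4) and (1),
$$V(t_1)-V(t_1-1)\ge1-\rho-o(1)\ge H^{-2}-o(1),$$
which again contradicts (5). So $c$ is an endpoint. ∎

## 6 Local Computation via Tensor Encodings

The graph of the game is fixed before play begins. So the queries that test an encoding and compute its successor must not depend on the current state. We arrange this with a machine whose head moves cyclically, and we place its clock and its program inside the encoding. Throughout, $\mathbb F=\mathbb F_q$.

**Lemma 6.1 (Sweeping Machine).** *There is a constant $C_0$ with the following property. Let $n_1,n_2\ge C_0n$ and $M=n_1n_2$. A state is a pair $(t,u)\in\mathbb Z_M\times\mathbb F^{\mathbb Z_{n_1}}$. In time $\mathrm{poly}(M,\log q)$ one can compute quadratic forms $\Phi_{t,h}(u)$ for $t,h\in\mathbb Z_M$, not all zero, such that the maps*
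$$\mathrm{next}(t,u)=\big(t+1,\ u+\Phi_{t,0}(u)\,e_{t\bmod n_1}\big),$$
$$\mathrm{prev}(t,u)=\big(t-1,\ u+\Phi_{t,1}(u)\,e_{(t-1)\bmod n_1}\big)$$
*are mutually inverse. Call $(t,u)$ valid if $u_0=1$ and $\Phi_{t,h}(u)=0$ for all $h\ne0,1$. The graph that $\mathrm{next}$ induces on the valid states has a known start state with no predecessor. Every valid state with no successor, and every other valid state with no predecessor, reveals a solution of the End-of-Line instance.*

*Proof.* Build a NAND circuit with $\omega=O(n)$ wires that, on input $x$, computes $S(x)$, $P(x)$ and two flags. The flags say whether $x$ has an outgoing arc and whether it has an incoming arc. Let $\mathrm{tr}(x)\in\{0,1\}^\omega$ list the wire values in topological order, inputs first.

The memory $u$ consists of the cell $u_0=1$, two registers $\mathsf A,\mathsf B$ of $\omega$ cells each, and zeros elsewhere. For an arc $x\to y$, a *round* of $4\omega$ instructions takes $(\mathsf A,\mathsf B)$ from $(\mathrm{tr}(x),0)$ to $(\mathrm{tr}(y),0)$ in four phases.

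1. Write $\mathrm{tr}(y)$ into $\mathsf B$ in order, copying its inputs from the wires for $S(x)$ in $\mathsf A$.
2. Erase $\mathsf A$ in reverse order by subtracting each recomputed value. Its inputs are read from the wires for $P(y)$ in $\mathsf B$.
3. Add $\mathsf B$ to $\mathsf A$, one cell at a time.
4. Subtract $\mathsf A$ from $\mathsf B$, one cell at a time.

Each instruction adds to one cell a quadratic form in the other cells, namely $\pm u_0u_a$ or $\pm(u_0^2-u_au_{a'})$. If instruction $j$ changes cell $a$, run it at time $(j-1)n_1+a$. Let $\Phi_{t,0}$ be the increment at time $t$, or zero if no instruction runs then. Let $\Phi_{t,1}=-\Phi_{t-1,0}$. No increment involves the cell it changes, so the two maps are inverse.

Fix $t$. The memory contents that occur at time $t$ in the round of some arc are cut out by $n_1$ quadratic equations, as follows. One register holds a full transcript: $\mathsf A$ in phase 1, $\mathsf B$ in phases 2 and 3, and $\mathsf A$ afterwards. Require its inputs to be Boolean and its gates to be correct. Require its outgoing flag to be $1$ in phase 1, and its incoming flag to be $1$ later. Every other cell except $u_0$ is zero, a copy of a cell of that register, or the NAND of earlier cells in its own register. Which case applies depends only on $t$. Homogenize these equations with $u_0$ and use them as the forms $\Phi_{t,h}$ for $h\ne0,1$, padding with zero forms.

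At each time, the valid states now correspond bijectively to arcs. The last state of the round of $x\to y$ has a valid successor exactly when $y$ has an outgoing arc. The first state has a valid predecessor exactly when $x$ has an incoming arc. The start is the first state of the arc leaving zero. ∎

Next we encode states as polynomials. For maps $\gamma_1,\dots,\gamma_b:\mathbb F^m\to\mathbb F^m$ and a function $F$ on $\mathbb F^m$, write
$$F[x]=\big(F(\gamma_1(x)),\dots,F(\gamma_b(x))\big).$$

**Lemma 6.2 (Fixed Queries).** *There is an absolute constant $b$ with the following property. With the parameters of Theorem 2.4 and suitable $n_1,n_2$, the valid states have an injective encoding as polynomials of degree at most $D$ on $\mathbb F^m$. Moreover, there are polynomial maps $\gamma_1=\mathrm{id},\gamma_2,\dots,\gamma_b$ of degree at most $5$, polynomials $Q_1,\dots,Q_b$ of degree at most $D+4$, and polynomials $\Psi^{-1},\Psi^0,\Psi^1$ such that:*

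1. *A polynomial $F$ of degree at most $D$ encodes a valid state if and only if $Q_h(x,F[x])=0$ for all $h$ and $x$.*
2. *If $F$ encodes a valid state with a successor, then $x\mapsto\Psi^1(F[x])$ encodes that successor. Likewise $\Psi^{-1}$ gives the predecessor, and $\Psi^0$ returns its first argument.*

*These objects, the encoding and its inverse are computable in time $\mathrm{poly}(N)$.*

*Proof.* Let $p_1,\dots,p_D,p'_1,\dots,p'_D$ be the $2D$ smallest primes that are at least $(C_0n)^{1/D}$. Each is $O((Dn^{1/D})^2)$. Put $n_1=\prod_lp_l$ and $n_2=\prod_lp'_l$. The Chinese remainder theorem gives
$$\mathbb Z_{n_1}=\prod_l\mathbb Z_{p_l},\qquad \mathbb Z_M=\prod_l\mathbb Z_{p_lp'_l}.$$
So any product $I$ of copies of $\mathbb Z_{n_1}$ and $\mathbb Z_M$ factors as $I_1\times\dots\times I_D$. A tensor $X\in\mathbb F^I$ then defines a multilinear form
$$\widehat X(x_1,\dots,x_D)=\sum_{\iota\in I}X_\iota\prod_lx_l(\iota_l),\qquad x_l\in\mathbb F^{I_l}.$$

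**Split Maps:** Call a linear map between such spaces *split* if it has the form $K=K_1\otimes\dots\otimes K_D$. For a split map,
$$\widehat{KX}(x)=\widehat X(K_1^\top x_1,\dots,K_D^\top x_D).\tag{6}$$
Thus one value of $\widehat{KX}$ costs one query to $\widehat X$. A scalar-valued split map costs one query at a fixed point.

We use scalar multiples of maps that send $e_\iota$ to $e_{\pi(\iota)}$ when $\iota$ satisfies certain equations, and to $0$ otherwise. Each equation sets an index equal to a constant or to another index. Each index of $\pi(\iota)$ is an index of $\iota$, possibly shifted by a constant or reduced modulo $n_1$. These operations act separately on the $D$ factors, so all such maps are split.

**The Encoding:** Regard $\Phi$ as the tensor of coefficients in $\Phi_{t,h}(u)=\sum_{a,a'}\Phi_{(t,h,a,a')}u_au_{a'}$. To the state $(t,u)$ assign
$$X=e_t\otimes e_t\otimes u\otimes u\otimes\Phi .$$
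Its index set $I$ has $|I_l|=(p_lp'_l)^4p_l^4$. For large $C$ we get $D+\sum_l|I_l|\le m$ and $|I|\le m^D\le N$. Write a point of $\mathbb F^m$ as $(x,s)$, where $x=(x_1,\dots,x_D)$ and $s$ has at least $D$ coordinates. The encoding is $F(x,s)=\widehat X(x)$.

**The Tests:** Let $F$ be any polynomial of degree at most $D$. The first two identities are
$$F(x,s)=F(x,0),\qquad F(s_1x_1,\dots,s_Dx_D,0)=s_1\cdots s_D\,F(x,0).$$
Since $q>2D$, they hold at all points exactly when they hold formally. That means $F=\widehat X$ for some tensor $X$.

Fix an index $\phi$ with $\Phi_\phi\ne0$, and define three split images of $X$:
$$\tau_t=\Phi_\phi^{-1}\sum_{t'}X_{t,t',0,0,\phi},\qquad u_a=\Phi_\phi^{-1}\sum_{t,t'}X_{t,t',a,0,\phi},\qquad Z_h=\sum_{t,a,a'}X_{t,t,a,a',(t,h,a,a')}.$$
For the encoding of a valid state $(t,u)$, these equal $e_t$, $u$ and $(\Phi_{t,h}(u))_h$. The remaining identities are as follows, with $\odot$ the entrywise product:
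$$\widehat X\big((y^1_l\otimes\dots\otimes y^5_l)_{l\le D}\big)=\widehat\tau(y^1)\,\widehat\tau(y^2)\,\widehat u(y^3)\,\widehat u(y^4)\,\widehat\Phi(y^5),\tag{7}$$
$$\widehat\tau(y^1)\,\widehat\tau(y^2)=\widehat\tau(y^1\odot y^2),\qquad\sum_t\tau_t=1,\qquad u_0=1,\tag{8}$$
$$\widehat Z(y)=Z_0\,\widehat{e_0}(y)+Z_1\,\widehat{e_1}(y).\tag{9}$$

Valid encodings satisfy all of them. Conversely, comparing coefficients in (7) gives $X=\tau\otimes\tau\otimes u\otimes u\otimes\Phi$. By (8), the entries of $\tau$ have pairwise products zero and sum to one, so $\tau=e_t$ for some $t$. Hence $Z_h=\Phi_{t,h}(u)$. Then (9) and $u_0=1$ say that $(t,u)$ is valid.

Each identity has at most $m$ free variables. By (6), each involves a constant number of values of $F$, at points given by fixed maps of degree at most $5$. Each has degree at most $D+4$ in those values and the free variables. This proves the first claim.

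**The Successor:** Put $e=e_{t\bmod n_1}$. The tensor of $\mathrm{next}(t,u)$ is
$$e_{t+1}\otimes e_{t+1}\otimes\big(u\otimes u+Z_0\,e\otimes u+Z_0\,u\otimes e+Z_0^2\,e\otimes e\big)\otimes\Phi.$$
Apart from the powers of $Z_0$, each of the four terms is a fixed split image of $X$. For example, since $u_0=1$, the second term is the image under
$$e_{t,t',a,a',\phi'}\longmapsto\mathbf 1[a=0]\;e_{t+1,\ t'+1,\ t\bmod n_1,\ a',\ \phi'}.$$
The scalar $Z_0$ is one value of $F$. So five queries give any value of the successor. The predecessor is obtained in the same way from $Z_1$ and $t-1$. Collecting all the query maps gives $\gamma_1,\dots,\gamma_b$. ∎

## 7 Spreading the Encoding over an Expander

We now prove Lemma 4.3. Each player holds $F$ on a small variety that contains a line and the images of that line under all the query maps. It can therefore evaluate the successor and predecessor of $F$ along its line. Its own symbol is checked against players whose lines cross its variety.

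**Players and Symbols:** A player is a triple $i=(y,v,w)\in(\mathbb F^m)^3$. Let $\ell_i(s)=v+sw$. For $\xi=(s,z)$ with $z=(z_0,\dots,z_b)$, put
$$\varphi_i(\xi)=z_0\,y+\sum_{h=1}^bz_h\,\gamma_h(\ell_i(s)).$$
This map has degree at most $6$. For a polynomial $a(s,z)$ write $a[s]=(a(s,e_1),\dots,a(s,e_b))$. If $a=F\circ\varphi_i$, then $a[s]=F[\ell_i(s)]$.

Let $\Sigma_i$ consist of the polynomials $a$ of degree at most $6D$ such that $a(s,e_1)$ has degree at most $D$ and $Q_h(\ell_i(s),a[s])=0$ for all $h$ and $s$. Then $|\Sigma_i|\le q^{(6D+1)^{b+2}}\le q^{D^{C_1}}$.

The codewords are the words $(F\circ\varphi_i)_i$ where $F$ encodes a valid state. They inherit the arcs and the start from Lemma 6.1. If the codewords of $F\ne F'$ agree at $i$, then $F(v)=F'(v)$. By the Schwartz–Zippel lemma this holds for at most a $D/q\le q^{-1/2}$ fraction of players, which proves (E3).

**The Matrix:** Given $i$, draw $\xi$ uniformly subject to $z_0\ne0$, and put $x=\varphi_i(\xi)$. Then draw $(j,s')$ uniformly subject to $\ell_j(s')=x$. Let $W_{ij}$ be the probability of obtaining $j$.

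If $i$ is uniform, the term $z_0y$ makes $x$ uniform, and hence $(j,s')$ is uniform. So $W$ is doubly stochastic. There are $q^{2m+1}$ pairs $(j,s')$ for each $x$, and at most $q$ of them share the same $j$. So $W_{ij}\le q^{-2m}$.

For the spectral bound, let $\chi$ be a real function on the players with mean zero, and let $\bar\chi(x)=\mathbb E[\chi(j)\mid x]$. We use $L^2$ norms for the uniform measures. Jensen's inequality gives $\|W\chi\|\le\|\bar\chi\|$. The $q$ points of a random line are pairwise independent, so Cauchy–Schwarz gives
$$\|\bar\chi\|^2=\mathbb E_j\Big[\chi(j)\,\mathbb E_{s'}\bar\chi(\ell_j(s'))\Big]\le\|\chi\|\cdot q^{-1/2}\|\bar\chi\|.$$
Therefore $\|W-J/N\|\le q^{-1/2}$.

**The Relations:** Put $(a,a')\in R^o_{ij}$ if $a(\xi)=\Psi^o(a'[s'])$ for all $\xi,s'$ with $\varphi_i(\xi)=\ell_j(s')$.

Suppose that $a'=c_j$ and that $c^o$ exists. By Lemma 6.2, the right side is then $c^o_i(\xi)$. So $a=c_i^o$ always passes. Any other symbol agrees with $c_i^o$ at the sampled $\xi$ with probability at most $6D/(q-1)\le q^{-1/2}$. This proves (E1).

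**Testability:** Let $\eta=\min(\delta_0,1/800)$, with $\delta_0$ from Fact A.2. Suppose random symbols $Y_i$ satisfy the hypothesis of (E2). In the experiment defining $W$, the values $Y_i(\xi)$ and $Y_j(s',e_1)$ then differ with probability at most $\eta$. They are independent given $x$.

Let $F_0(x)$ be the likeliest value of $Y_j(s',e_1)$ given $x$. No independent guess matches $Y_j(s',e_1)$ more often than $F_0(x)$ does. Hence
$$\Pr[Y_j(s',e_1)\ne F_0(x)]\le\eta,\qquad\Pr[Y_i(\xi)\ne F_0(x)]\le2\eta.$$
By the first inequality and Fact A.2, $F_0$ is within distance $2\eta$ of a polynomial $F$ of degree at most $D$. By the second, $\Pr[Y_i(\xi)\ne F(\varphi_i(\xi))]\le4\eta$. Distinct polynomials of degree at most $6D$ differ at more than half of the points $\xi$, so
$$\Pr[Y_i\ne F\circ\varphi_i]\le8\eta\le0.01.$$

In particular $F\circ\varphi_i\in\Sigma_i$ for at least $99\%$ of the players. So each polynomial $Q_h(v,F[v])$ vanishes at $99\%$ of the points $v$. Its degree is at most $5D(D+4)\le q/2$, so it vanishes identically. Thus $F$ encodes a valid state, which proves (E2).

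**Decoding:** Let a word $(a_j)_j$ agree with the codeword of $F$ in $0.98N$ coordinates. For each $v$, take the most common value of $a_j(0,e_1)$ over the players with $\ell_j(0)=v$. The resulting table differs from $F$ at no more than $4\%$ of the points.

For every $x$, Markov's inequality shows that on most lines through $x$ fewer than a quarter of the entries are wrong. On such a line, the nearest univariate polynomial of degree at most $D$ is the restriction of $F$, and we find it by trying all $q^{D+1}$ candidates. A majority vote gives $F(x)$. We thus recover the state, and Lemma 6.1 turns an endpoint into a solution. Every step of the construction and the decoding takes time $\mathrm{poly}(Nk)$. ∎

## 8 Routing in Erdős–Rényi Graphs

When $k=2^d$, a vertex has enough bits to serve many of its edges separately. We use this to route a sparse game through the random graph.

*Proof of Theorem 2.6.* Let $\nu>0$ be small in terms of $\eta$, and put $\kappa=\nu^4/20$. By taking disjoint copies of $\mathcal H$, we may assume that its number of players $n$ satisfies
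$$\frac{\nu^2Nd}{2r^3}\le n\le\frac{\nu^2Nd}{r^3}.$$
At the end we keep the copy with least regret.

By Fact A.1, with probability $1-o(1)$ the graph $G$ is a $(d,O(1/\sqrt d))$-expander. Its degree-normalized adjacency matrix is then within $d^{-1/3}$ of a rank one matrix. So the nontrivial eigenvalues of its random walk have absolute value at most $d^{-1/3}$. The stationary distribution $\pi$ has entries in $[1/(4N),4/N]$, and $d^{-r/3}\le N^{-2}$. Hence an $r$-step walk from any vertex ends at $y$ with probability at least $\pi(y)/2$.

**Routes:** Place the players of $\mathcal H$ at independent vertices drawn from $\pi$. For each edge of $\mathcal H$, independently draw a *route*, which is an $r$-step walk conditioned to join the two locations. Any given walk is at most twice as likely to be this route as to be a stationary walk. In expectation, a route therefore uses a given edge at most $8r/(Nd)$ times and visits a given vertex at most $16r/N$ times.

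Call two routes *unrelated* if their edges in $\mathcal H$ are disjoint. A route is independent of the family of routes unrelated to it, and it is related to at most four others. Delete a route if it shares an edge with an unrelated route. Also delete it if unrelated routes visit one of its vertices more than $\nu d/r$ times. There are at most $3n/2$ routes, so by Markov's inequality a route is deleted with probability at most
$$\frac{12nr^2}{Nd}+\frac{48nr^3}{\nu Nd}\le60\nu.$$
With probability $0.95$, only $O(\nu n)$ routes are deleted. The survivors use each edge at most $5r$ times and visit each vertex at most $\nu d/r+10r$ times. Players with no surviving route are removed and given arbitrary strategies.

**The Game:** Put $K=\lceil r/\nu\rceil$. Consider each surviving route in both directions. For the direction from player $w$ to player $v$, put a *relay* at every interior position. A relay chooses $z\in\{0,1/K,\dots,1\}$ and earns $1-(z-z')^2$. Here $z'$ is the choice of the preceding relay, or the action of $w$ for the first relay. Player $v$, choosing $a\in\{0,1\}$, earns
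$$z'p_{vw}(a,1)+(1-z')\,p_{vw}(a,0),$$
where $z'$ is the choice of the last relay and $p_{vw}$ is the edge payoff in $\mathcal H$.

Call the players and relays *agents*. A vertex of $G$ chooses an action for each agent it hosts, and receives their total earnings divided by $10rd$. Each $f_{ij}$ has at most $5r$ terms, so the game is smooth. An action needs at most $2(\nu d/r+10r)\log(K+1)$ bits. This is at most $d$ when $\nu$ is small and $N$ is large.

**Soundness:** Consecutive agents on a route sit at different vertices. So the regret of a vertex is the sum of the regrets of its agents, divided by $10rd$. If the average regret on $G$ is at most $\kappa/r^5$, then the regrets of all agents sum to at most $10\kappa Nd/r^4\le\nu^2n/r$.

The regret of a relay is at least $(\mathbb Ez-\mathbb Ez')^2-K^{-2}$, since it could play the grid point nearest to $\mathbb Ez'$. For a directed route, let $\Delta$ be the difference between the mean choice of its last relay and the mean action of its first player. By Cauchy–Schwarz, $\Delta^2$ is at most $\nu^2$ plus $r$ times the total regret of its relays. Summing over at most $3n$ directed routes gives $\sum\Delta^2\le4\nu^2n$, and so $\sum|\Delta|\le4\nu n$.

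Give each player of $\mathcal H$ the marginal strategy of its agent. If all its routes survive, its regret in $\mathcal H$ is at most its regret as an agent plus $2\sum|\Delta|$ over its incoming routes. The other $O(\nu n)$ players have regret at most $3$. So the average regret is $O(\nu)\le\eta$. ∎

*Proof of Corollary 2.7.* Apply Fact A.4 to an End-of-Line instance of size $n$, and choose the least $N$ for which Theorem 2.6 applies.

In (a), $r$ is bounded in terms of $\beta$, and $Nd=n\,\mathrm{polylog}\,n$. The reduction takes time $2^{O(d)}$. For a large enough constant $B$, an algorithm with running time $k^{N/\log^BN}=2^{Nd/\log^BN}$ would contradict (H2).

In (b), $N$ is polynomial in $n$ and $k$ is quasipolynomial. Since $r=o(\ln N)$, we have $\ln^{-5}N\le\kappa/r^5$ for large $N$. ∎

## A Miscellaneous

**Fact A.1 (Sampling a Graph).** *There is a constant $C_2$ with the following property. Let $\overline W$ be symmetric and doubly stochastic, with entries at most $1/d$ and $\|\overline W-J/N\|\le\lambda$. Suppose $d\ge C_2\ln N$. Include each pair $\{i,j\}$ of distinct vertices independently with probability $d\,\overline W_{ij}$. With probability $1-O(1/N)$, the result is a $(d,\lambda+C_2/\sqrt d)$-expander.*

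The degree bounds are Chernoff bounds. The estimate $\|A-\mathbb EA\|=O(\sqrt d)$ follows from [BvH16, Corollary 3.12 and Remark 3.13]. Finally, $\mathbb EA$ differs from $d\,\overline W$ by a diagonal matrix of norm at most $1$.

**Fact A.2 (Low Degree Test [ALM+98, FS95]).** *There are constants $\delta_0>0$ and $C_3$ with the following property. Let $q\ge C_3D^3$, $\delta\le\delta_0$ and $F_0:\mathbb F_q^m\to\mathbb F_q$. Suppose that, for uniform $v$ and $w$, the function $s\mapsto F_0(v+sw)$ has expected relative distance at most $\delta$ from the polynomials of degree at most $D$. Then $F_0$ is within relative distance $2\delta$ of a polynomial of total degree at most $D$.*

**Remark A.3 (Payoff Rescaling).** In [Yau21], each player's payoff is rescaled to have minimum $0$ and maximum $1$. To fit this convention, give every player of a smooth game an extra binary choice that pays it $1/(2d)$ on each edge when set to $1$. Each payoff range then has length between $1/4$ and $2$. After rescaling the game is $4$-smooth, and regret $\epsilon/2$ in it implies regret at most $\epsilon$ in the original game. So our lower bounds hold in that convention with $L=4$, twice as many actions, and $\epsilon$ halved.

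**Fact A.4 (PCP for PPAD).** *There is $\eta>0$ such that End-of-Line instances of size $n$ reduce in polynomial time to finding a profile of average regret at most $\eta$ in a two-action polymatrix game with $n\,\mathrm{polylog}\,n$ players, maximum degree three, and edge payoffs in $[0,1]$.*

This is the main theorem of the preprint [OAI26], followed by the reduction in [BPR16, Theorem 2]. That reduction asks for regret at most $\epsilon'$ at all but a $\delta'$ fraction of the players, so $\eta=\epsilon'\delta'$ suffices by Markov's inequality. We use this fact only in Corollary 2.7.
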